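\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\bp}{\mathbb P}
\newcommand{\Rs}{\mathsf R}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{prop}[equation]{Proposition}
\newtheorem{cor}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{utheorem}{Theorem}
\renewcommand{\theutheorem}{\Alph{utheorem}}
\theoremstyle{definition}
\newtheorem{remark}[equation]{Remark}
\newtheorem{definition}[equation]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{Model-free localization of Laplacian eigenvectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

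\begin{abstract}
The Laplacian of a graphon may have no nonconstant eigenfunction, although
the graphs converging to it have full bases of Laplacian eigenvectors. We
determine how many vertices these eigenvectors can occupy. If a random
vertex of an $n$-vertex graph shares its degree with boundedly many vertices
on average, then a typical eigenvector is concentrated on $O(\log n)$
vertices. Nothing else is assumed about the graph. The result follows from
a weak-type perturbation inequality valid for all Hermitian matrices.

The logarithm is sharp. It is attained along a sequence converging to any
prescribed graphon that is bounded away from $0$ and $1$ and has a bounded
degree density. For graphs sampled from a smooth graphon of this kind with
positive degree derivative, on the other hand, a typical eigenvector
occupies $O(1)$ vertices. In that case we also obtain an exact limit formula,
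which shows that the fractional parts of the eigenvalues are not
asymptotically uniform.
\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

In this paper, we study the eigenvectors of the unnormalized Laplacian
$L_G=D-A$ that are lost when a sequence of dense graphs passes to its limit.
Diao, Guillot, Khare, and Rajaratnam \cite{DGKR} proposed to analyze spectral
clustering along arbitrary convergent graph sequences, with no probability
model for the data. In \cite[Section 5.2]{DGKR} they exhibit an obstacle for
the unnormalized Laplacian. If $W(x,y)=g(x)g(y)$, with $g$ positive, smooth,
and strictly increasing, then the only eigenfunctions of the limit operator
$L_W$ are the constants. A graph on $n$ vertices close to $W$ has $n-1$
further eigenvectors. What do they look like, and how much can be said about
them without a model?

There is a well-established expectation that such eigenvectors are localized.
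The failure of unnormalized clustering inside the essential spectrum was
found by von Luxburg, Belkin, and Bousquet \cite{LBB}, and in experiments the
offending eigenvectors resemble Dirac functions \cite{Lux}. Hata and Nakao
\cite{HN} observed that an eigenvector tends to live on vertices whose degrees
are close to its eigenvalue, and explained this by a formal expansion in
powers of $A$; see also \cite{VK}. For dense graphs such an expansion is hard
to justify, since $\|A\|$ has order $n$ while consecutive degrees typically
differ by $O(1)$. To our knowledge, the best estimate in the literature that
applies to arbitrary graphs comes from the Hilbert--Schmidt norm of $A$. It
underlies the comparisons of eigenvalues with degrees in \cite{VGF,ZCY}, and
it confines a typical eigenvector to a window of degrees of width
$O(\sqrt n)$; see \eqref{Esecond}. We reduce this width to $O(\log n)$ whenever
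the degrees are spread out, and show that this order is optimal.

More is known for specific random matrices. Huang and Landon \cite{HL} proved
that the Erd\H{o}s--R\'enyi Laplacian, whose degrees are concentrated, has
delocalized bulk eigenvectors and GOE statistics. When the degrees are spread
out, the natural comparison is with the Rosenzweig--Porter model, a diagonal
matrix plus $\sqrt T$ times an independent normalized Wigner matrix. Its
eigenvectors occupy about $nT$ sites when $1/n\ll T\ll1$ \cite{Ben,SW}, and
its statistics are Poisson for an i.i.d.\ diagonal when $T\ll1/n$ (see the
discussion in \cite{SW}). The matrix $L_G/n$ of a dense graph has the critical
scaling $T\asymp1/n$. Its diagonal is also a function of its off-diagonal
part, and in our first two results that part is not random at all.

Section \ref{Sreview} fixes notation. The model-free bound is proved in
Section \ref{Supper}, and its sharpness in Section \ref{Ssharp}. Section
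\ref{Ssample} treats sampled graphs, using a lemma on Cauchy transforms that
is recorded in Appendix \ref{Acauchy}.

\subsection{Informal statements of results}

Let $\kappa(G)$ be the average, over vertices $v$, of the number of vertices
with the same degree as $v$. We say that a unit vector \emph{occupies} at most
$m$ vertices if some $m$ vertices carry all but a small fixed part of its
$\ell^2$-mass.
\medskip

\noindent\textbf{Theorem \ref{TA}.} (See Section \ref{Supper}.)
\textit{For every graph $G$ on $n$ vertices, all but a small fixed proportion
of the vectors in any Laplacian eigenbasis occupy $O(\kappa(G)^2\log n)$
vertices. The degrees of these vertices lie within $O(\kappa(G)\log n)$ of the
eigenvalue.}
\medskip

The hypothesis can be read off from the degree sequence. The proof rests on
the observation that $t\mapsto\int_0^te^{isD}Ae^{-isD}\,ds$ is
$\frac12$-H\"older in the normalized Hilbert--Schmidt norm. This is the
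borderline exponent for the dyadic argument behind the sewing lemma
\cite{FPM,Gub}, and each of the $\log n$ scales contributes a bounded amount.
Our second result shows that these contributions can add up.
\medskip

\noindent\textbf{Theorem \ref{TB}.} (See Section \ref{Ssharp}.)
\textit{Let $W$ be bounded away from $0$ and $1$, with a bounded degree
density. Then $W$ is the limit of graphs with bounded $\kappa$ in which a
positive proportion of the eigenvectors need order $\log n$ vertices.}
\medskip

Finally, sampling from a smooth graphon does not produce this behavior.
\medskip

\noindent\textbf{Theorem \ref{TC}.} (See Section \ref{Ssample}.)
\textit{Let $0<W<1$ be a $C^1$ graphon whose degree function has positive
derivative. Then a typical eigenvector of the sampled graph $\mathbb G(n,W)$
occupies $O(1)$ vertices. At frequencies up to $2\pi$, the difference between
eigenvalue and degree has the limiting characteristic function of an explicit
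mixture of Cauchy laws.}
\medskip

Thus a typical eigenvector occupies order $\log n$ vertices in the worst case
and order $1$ under sampling, for the same limit graphon. This applies to
$W(x,y)=g(x)g(y)$ whenever $g\in C^1$, $0<g<1$, and $g'>0$. The frequency
$2\pi$ in Theorem \ref{TC} has a further consequence: the integrality of the
degrees remains visible in the limiting distribution of the eigenvalues
modulo $1$ (Corollary \ref{Cmod}).

\section{Review of Laplacians and sampling}\label{Sreview}

We refer to \cite{Lov} for graphons and the cut distance. A graphon $W$ has
degree function $d_W(x):=\int_0^1W(x,y)\,dy$ and Laplacian
\[
(L_Wf)(x):=d_W(x)f(x)-\int_0^1W(x,y)f(y)\,dy,
\]
which we regard as a self-adjoint operator on $L^2([0,1])$. We say that $W$
has a \emph{bounded degree density} if the image of Lebesgue measure under
$d_W$ has a bounded density. The graph $\mathbb G(n,W)$ has independent
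uniform labels $x_v\in[0,1]$, and conditionally independent edges with
probabilities $W(x_u,x_v)$. It converges to $W$ in probability
\cite[Lemma 10.16]{Lov}.

An \emph{eigenbasis} of a graph $G$ is a real orthonormal basis
$\psi_1,\dots,\psi_n$ with $L_G\psi_j=\lambda_j\psi_j$. We write $d_v$ for the
degree of $v$.

\begin{definition}
For a unit vector $\psi$ and $\epsilon>0$, let $\ell_\epsilon(\psi)$ be the
least size of a set $S$ with $\sum_{v\notin S}\psi(v)^2\le\epsilon$. For a
graph $G$ on $n$ vertices, let
\[
\kappa(G):=\frac1n\,\#\{(u,v)\in V(G)^2:d_u=d_v\}.
\]
For a Hermitian matrix $H=D-A$, where $D=\diag(d_1,\dots,d_n)$ is real, with
orthonormal eigenvectors $\psi_j$ and eigenvalues $\lambda_j$, the
\emph{displacement measure} is
\[
\nu:=\frac1n\sum_{j,v}|\psi_j(v)|^2\,\delta_{\lambda_j-d_v}.
\]
When $H=L_G$ we denote it by $\nu_G$.
\end{definition}

The probability measure $\nu$ does not depend on the choice of eigenvectors,
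and
\begin{equation}\label{Esecond}
\int r^2\,\nu_G(dr)=\frac1n\sum_v\|(L_G-d_v)e_v\|^2=\frac1n\sum_vd_v .
\end{equation}
This is the source of the $\sqrt n$ window mentioned above.

Besides Hoeffding's inequality, we use three standard probabilistic facts.
\begin{itemize}
\item[(P1)] A matrix of size at most $n\times n$ with independent, centered,
uniformly bounded entries has norm $O(\sqrt n)$ with probability tending to
$1$ \cite[Theorem 4.4.5]{Ver}.
\item[(P2)] If $n$ independent integer-valued variables have all their point
probabilities bounded away from $1$, then their sum has point probabilities
$O(n^{-1/2})$ \cite[Chapter III]{Pet}.
\item[(P3)] A sum of independent Bernoulli variables with mean $\mu$ and
variance $\sigma^2$ is within $O(1/\sigma)$ in total variation of
$\lfloor\mu+\sigma\gamma\rfloor$, where $\gamma$ is standard normal
\cite[Chapter 7]{CGS}.
\end{itemize}

\begin{lemma}\label{Lkappa}
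If $W$ is bounded away from $0$ and $1$ and has a bounded degree density,
then $\sup_n\E\,\kappa(\mathbb G(n,W))<\infty$.
\end{lemma}

\begin{proof}
Given $x_1,x_2$, the difference $d_1-d_2=\sum_{v\ge3}(A_{1v}-A_{2v})$ is a sum
of i.i.d.\ terms with mean $\mu=d_W(x_1)-d_W(x_2)$. Split it into two halves.
If the sum vanishes, then one half deviates from its mean by at least
$(n-2)|\mu|/2$, and the other half equals the negative of the first. By
Hoeffding's inequality and (P2), this has probability at most
$Cn^{-1/2}e^{-cn\mu^2}$. Since $\mu$ has a bounded density,
$\bp(d_1=d_2)=O(1/n)$.
\end{proof}

\section{Localization for arbitrary graphs}\label{Supper}

\begin{utheorem}\label{TA}\hfill
\begin{enumerate}
\item For every $n\times n$ Hermitian matrix $H=D-A$, with $D$ real and
diagonal, and every $R>0$,
\[
\nu(|r|>R)\le\frac{11}{n}\sum_{u,v}\frac{|A_{uv}|^2}{R\,(R+|d_u-d_v|)}.
\]
\item For every graph $G$ on $n\ge3$ vertices, every eigenbasis, and all
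$R,m\ge1$ and $\epsilon>0$,
\[
\nu_G(|r|>R)\le\frac{33\,\kappa(G)\log n}{R},\qquad
\frac1n\#\{j:\ell_\epsilon(\psi_j)>m\}
\le\frac{38\,\kappa(G)}{\epsilon}\sqrt{\frac{\log n}{m}}.
\]
\end{enumerate}
\end{utheorem}

\begin{remark}
Some eigenvectors have to be excluded, as the constant vector shows. Also,
the power of $\kappa$ in the resulting bound $\ell_\epsilon=O(\kappa^2\log n)$
cannot be lowered. Indeed, $\mathbb G(n,\frac12)$ has $\kappa\asymp\sqrt n$,
and its bulk eigenvectors satisfy $\ell_{1/2}\ge n^{1-o(1)}$ by
\cite[Corollary 2.7]{HL}.
\end{remark}

\begin{cor}\label{Ceig}
If the Laplacian eigenvalues and the degrees of a graph on $n\ge3$ vertices
are both listed in increasing order, then
$\frac1n\sum_j|\lambda_j-d_j|\le1+33\,\kappa(G)\log^2n$.
\end{cor}

We begin with the passage from the displacement measure to sets of vertices.
The Cauchy--Schwarz inequality, applied to the multiplicities of the degrees,
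gives
\begin{equation}\label{Epairs}
\#\{(u,v):d_u-d_v=l\}\le\kappa(G)\,n\qquad\forall l\in\Z.
\end{equation}

\begin{lemma}\label{Lsupport}
For every eigenbasis of $G$, and all $R,m\ge1$ and $\epsilon>0$,
\[
\frac1n\#\{j:\ell_\epsilon(\psi_j)>m\}
\le\frac1\epsilon\Big(\nu_G(|r|>R)+\frac{5\kappa(G)R}{m}\Big).
\]
\end{lemma}

\begin{proof}
Call $v$ \emph{crowded} if more than $m$ vertices $u$ satisfy
$|d_u-d_v|\le2R$. By \eqref{Epairs}, at most $5R\kappa(G)n/m$ vertices are
crowded. Let $S_j$ be the set of uncrowded $v$ with $|\lambda_j-d_v|\le R$.
Any two degrees in $S_j$ differ by at most $2R$, so $|S_j|\le m$. The average
over $j$ of the mass of $\psi_j$ outside $S_j$ is at most the expression in
parentheses. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TA}]
Write $\tau:=\frac1n\tr$ and $\|X\|_p:=\tau(|X|^p)^{1/p}$. For Hermitian
$X,Y$ we have the Trotter estimate
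\begin{equation}\label{Etrotter}
\|e^{iX}e^{iY}-e^{i(X+Y)}\|_1\le\tfrac12\|[X,Y]\|_1\le\|X\|_2\|Y\|_2 .
\end{equation}
Indeed, $V(s):=e^{isX}e^{isY}$ satisfies
$V'-i(X+Y)V=i[e^{isX},Y]e^{isY}$. The right side has $\|\cdot\|_1$-norm at
most $s\|[X,Y]\|_1$, and Duhamel's formula gives the first inequality. The
second is H\"older's inequality.

Let $\alpha_t(X):=e^{itD}Xe^{-itD}$, and for $t>0$ define
\[
U(t):=e^{itD}e^{-itH},\qquad B(t):=\int_0^t\alpha_s(A)\,ds,\qquad
\omega(t):=\|B(t)\|_2^2 .
\]
Then $\tau(U(t))=\int e^{-itr}\,\nu(dr)$, and
\[
U(2t)=\alpha_t(U(t))\,U(t),\qquad B(2t)=\alpha_t(B(t))+B(t).
\]
Set $\mathcal E(t):=\|U(t)-e^{iB(t)}\|_1$. Replacing the two unitary factors
of $U(2t)$ one at a time and then using \eqref{Etrotter}, we obtain
\[
\mathcal E(2t)\le2\mathcal E(t)+\omega(t).
\]
Both $U(t)$ and $e^{iB(t)}$ equal $I+itA+O(t^2)$ as $t\to0$. Hence
$2^k\mathcal E(2^{-k}t)\to0$ as $k\to\infty$, and iteration gives
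$\mathcal E(t)\le\sum_{k\ge1}2^{k-1}\omega(2^{-k}t)$. Since
$1-\tau(\cos B(t))\le\omega(t)/2$, it follows that
\begin{equation}\label{Emaster}
\int(1-\cos tr)\,\nu(dr)\le\frac12\sum_{k\ge0}2^k\omega(2^{-k}t).
\end{equation}

Put $\Delta_{uv}:=|d_u-d_v|$. Integrating the entries of $\alpha_s(A)$ gives
$|B(t)_{uv}|\le|A_{uv}|\min(t,2/\Delta_{uv})$. Moreover, for $\Delta\ge0$,
\[
\sum_{k\ge0}\min\big(2^{-k}t^2,\ 2^{k+2}/\Delta^2\big)
\le\min(2t^2,\ 8t/\Delta),
\]
because the sum splits into two geometric series with terms at most
$2t/\Delta$. Thus the right side of \eqref{Emaster} is at most
$\frac1n\sum_{u,v}|A_{uv}|^2\min(t^2,4t/\Delta_{uv})$. Finally,
$R\int_0^{2/R}(1-\cos tr)\,dt\ge1$ when $|r|>R$, so
\[
\nu(|r|>R)\le\frac1n\sum_{u,v}\frac{8|A_{uv}|^2}{R\max(3R,\Delta_{uv})}.
\]
As $R+\Delta\le\frac43\max(3R,\Delta)$, this proves (1).

The first bound in (2) follows from (1), \eqref{Epairs}, and
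$\sum_{|l|<n}(1+|l|)^{-1}\le3\log n$. The second follows from Lemma
\ref{Lsupport} with $R=\sqrt{m\log n}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Ceig}]
The weights $\psi_j(v)^2/n$ couple the empirical distributions of the
eigenvalues and the degrees, and the monotone coupling minimizes the expected
distance. Both distributions live on $[0,n]$, so the average in question is
at most $\int_0^n\nu_G(|r|>R)\,dR$.
\end{proof}

\section{Sharpness of the logarithm}\label{Ssharp}

\begin{utheorem}\label{TB}
Let $W$ be a graphon that is bounded away from $0$ and $1$ and has a bounded
degree density. There exist $c>0$ and graphs $G_n\to W$, with
$N_n:=|V(G_n)|\to\infty$ and $\sup_n\kappa(G_n)<\infty$, such that every
eigenbasis of $G_n$ contains at least $cN_n$ vectors $\psi$ with
$\ell_c(\psi)\ge c\log N_n$.
\end{utheorem}

The idea is to give vertices of nearly equal degree correlated neighborhoods
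among vertices of much larger degree. Eliminating the latter from the
eigenvalue equation couples the former with strength
$\sum_l1/l\asymp\log n$. We first carry this out for signed matrices.

\subsection{Signed matrices with a prescribed diagonal}

\begin{prop}\label{Psigned}
For every $K\ge1$ there is $C_K$ such that the following holds for large $n$.
Given integers $0\le d_1<\dots<d_n\le Kn$, there is a symmetric matrix $F$
with entries in $\{0,\pm2\}$, zero diagonal, and $\|F\|\le C_K\sqrt n$, with
this property. If $(\psi_j)$ is a family of at most $Kn$ real vectors with
$(D-F)\psi_j=\lambda_j\psi_j$ and $\sum_j\psi_j\psi_j^T=I$, then
\[
\sum_{j,u}\psi_j(u)^2\,{\bf 1}_{\psi_j(u)^2\le C_K/\log n}\ \ge\ \frac n{32}.
\]
\end{prop}

\begin{proof}
Implied constants depend only on $K$. Note that $\|\psi_j\|\le1$, and that
the family $(\psi_j)$ gives the same displacement measure as an orthonormal
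basis of eigenvectors.
\smallskip

\noindent\emph{Step 1: Blocks.}
Call $u$ \emph{good} if $d_{u+l}-d_u\le10Kl$ for $1\le l\le n-u$. The other
indices can be covered greedily, from left to right, by disjoint intervals
$[u,u+l)$ for which this inequality fails. Hence there are at most $n/10$ of
them, and at least $n/8$ even indices $u\le n/2$ are good. Let
$m:=\lfloor\log n/(10^5K^2)\rfloor$. Again greedily, cover these good even
indices by disjoint \emph{blocks}
\[
B=\{u_B,\,u_B+2,\,\dots,\,u_B+2m-2\},
\]
where $u_B\le n/2$ is good and even. The union $P$ of the blocks has
$|P|\ge n/8$. Put
\[
d_B:=d_{u_B},\qquad Q_B:=\{v\text{ odd}:u_B+n^{3/4}\le v\le n\},\qquad
\Lambda_B:=\sum_{v\in Q_B}\frac1{d_v-d_B}.
\]
Since $l\le d_{u_B+l}-d_B\le10Kl$, for large $n$ we have
\begin{equation}\label{ELambda}
\Lambda_B\ge\frac{\log n}{100K},\qquad
\sum_{v\in Q_B}\frac1{(d_v-d_B)^2}=O(n^{-3/4}),
\end{equation}
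and $0\le d_u-d_B\le20Km\le\Lambda_B/10$ for $u\in B$.
\smallskip

\noindent\emph{Step 2: The matrix.}
For each $B$ and $v\in Q_B$, take independent uniform signs
$\xi^{B,v}_1,\dots,\xi^{B,v}_{m+1}$. If $u$ is the $p$th element of $B$, set
\[
F_{uv}=F_{vu}:=\xi^{B,v}_p+\xi^{B,v}_{p+1}.
\]
All other entries are zero. The even-by-odd part of $F$ is a sum of two
matrices with independent entries, so $\|F\|=O(\sqrt n)$ with probability
tending to $1$, by (P1). For $u\in B$ and $u'\in P$ let
\[
S_{uu'}(\lambda):=\sum_{v\in Q_B}\frac{F_{uv}F_{u'v}}{d_v-\lambda}.
\]
Let $T$ be the adjacency matrix of the path through the elements of $B$ in
increasing order. Then $\E S_{uu'}(d_B)$ equals $\Lambda_B(2I+T)_{uu'}$ if
$u'\in B$, and zero otherwise. By Hoeffding's inequality and \eqref{ELambda},
with probability tending to $1$ every $S_{uu'}(d_B)$ is within
$n^{-3/8}\log n$ of its mean. Fix a matrix $F$ with both properties.
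\smallskip

\noindent\emph{Step 3: The equation on a block.}
Call a pair $(j,B)$ \emph{near} if $|\lambda_j-d_B|\le\log^2n$. Fix a near
pair, and write $\psi=\psi_j$ and $\lambda=\lambda_j$. Solving the eigenvalue
equation for $\psi(v)$, $v\in Q_B$, gives
\[
(d_u-\lambda)\psi(u)=\sum_{u'\in P}S_{uu'}(\lambda)\psi(u')
\qquad\forall u\in B.
\]
By \eqref{ELambda}, $S_{uu'}(\lambda)=S_{uu'}(d_B)+O(n^{-3/4}\log^2n)$. We
also have $\|(D-\lambda)\psi\|=\|F\psi\|=O(\sqrt n)$. The $d_v$ are distinct
integers, so the Cauchy--Schwarz inequality, applied separately on
$\{|d_v-\lambda|\le\sqrt n\}$ and on its complement, yields
$\sum_v|\psi(v)|=O(n^{1/4})$. Hence replacing each $S_{uu'}(\lambda)$ by
$\E S_{uu'}(d_B)$ causes a total error of $O(n^{-1/8}\log n)$.

Let $y=(y_1,\dots,y_m)$ be the restriction of $\psi$ to $B$, and set
$y_0=y_{m+1}=0$. After division by $\Lambda_B$ we get
\begin{equation}\label{Ejacobi}
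y_{p-1}+y_{p+1}=(E+V_p)\,y_p+O(n^{-1/8}),\qquad1\le p\le m.
\end{equation}
Here $E:=(d_B-\lambda)/\Lambda_B-2$, and $0\le V_1\le\dots\le V_m\le1/10$ are
the numbers $(d_u-d_B)/\Lambda_B$ for $u\in B$.
\smallskip

\noindent\emph{Step 4: Near pairs with $E^2\le3$ have mass at least $n/32$.}
Give each pair $(j,B)$ the mass $\|\psi_j|_B\|^2$, so that the total mass is
$|P|$. By Theorem \ref{TA}(1) with $R=\frac12\log^2n$, the pairs that are not
near have total mass $O(n/\log n)$. The $d_B$ are distinct integers, so there
are $O(n\log^2n)$ near pairs. For each of them, \eqref{Ejacobi} gives
\[
E^2\|y\|^2=\|(T-V)y\|^2+O(\sqrt m\,n^{-1/8}),\qquad V:=\diag(V_p).
\]
Using $\sum_j\psi_j\psi_j^T=I$, we deduce
\[
\sum_{(j,B)\text{ near}}E^2\|y\|^2\le\sum_B\tr\big((T-V)^2\big)+o(n)
\le2.01\,|P|+o(n).
\]
Thus the near pairs with $E^2>3$ have mass at most $0.67|P|+o(n)$. Those with
$E^2\le3$ therefore have mass at least $|P|/4\ge n/32$.
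\smallskip

\noindent\emph{Step 5: On these pairs all entries are small.}
Suppose $E^2\le3$. Then $|E+V_p|\le1.9$, so the form
$h_p(s,t):=s^2+t^2-(E+V_p)st$ lies between $(s^2+t^2)/20$ and $2(s^2+t^2)$.
Multiplying \eqref{Ejacobi} by $y_{p+1}-y_{p-1}$ shows that
\[
h_p(y_p,y_{p+1})=h_p(y_{p-1},y_p)+O(n^{-1/8}).
\]
In addition, $|h_{p+1}-h_p|\le10(V_{p+1}-V_p)\min(h_p,h_{p+1})$, and
$\prod_p(1+10(V_{p+1}-V_p))\le3$. Therefore, for all $p,p'$,
\[
h_p(y_{p-1},y_p)\le3\,h_{p'}(y_{p'-1},y_{p'})+O(mn^{-1/8}).
\]
Averaging over $p'$ and using $\|y\|\le1$ gives $y_p^2=O(1/m)=O(1/\log n)$.
\end{proof}

\subsection{From signed matrices to graphs}

We now realize $D-F$ on an invariant subspace of a graph Laplacian. The
device is a variant of the correspondence between signings and $2$-lifts
\cite{BL}. It is arranged so that $F$ affects neither the degrees nor the
limit graphon.

\begin{proof}[Proof of Theorem \ref{TB}]
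Choose an integer $q\ge4$ with $2/q\le W\le1-2/q$, and let
$\widetilde W:=(qW-1)/(q-2)$. This graphon satisfies the hypotheses of Lemma
\ref{Lkappa}. Hence there are graphs $\Gamma_n\to\widetilde W$ on
$\{1,\dots,n\}$ with $\kappa(\Gamma_n)\le C$. For $u\ne v$ let $k_{uv}:=q-1$
if $uv\in E(\Gamma_n)$, and $k_{uv}:=1$ otherwise. The weighted graphs
$(k_{uv}/q)$ converge to $W$.

Put $d_u:=2\sum_{v\ne u}k_{uv}\le2qn$. This is an injective function of the
degree of $u$ in $\Gamma_n$, so by the Cauchy--Schwarz inequality it takes
$n'\ge n/C$ distinct values. Let $X$ contain one index for each value. Apply
Proposition \ref{Psigned} to $(d_u)_{u\in X}$ with $K=2qC$, and set
$F_{uv}:=0$ when $u$ or $v$ lies outside $X$.

The vertex set of $G_n$ is $\{1,\dots,n\}\times\{\pm1\}\times\Z/q\Z$. For
$u<v$ take independent uniform $\pi_{uv}\in\Z/q\Z$, and join $(u,s,a)$ to
$(v,t,b)$ when
\[
b-a-\pi_{uv}\in\{1,2,\dots,k_{uv}+stF_{uv}/2\}\pmod q.
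\]
Note that $0\le k_{uv}+stF_{uv}/2\le q$. For every $v\ne u$, the vertex
$(u,s,a)$ has exactly $k_{uv}+stF_{uv}/2$ neighbors of the form
$(v,t,\cdot)$. Its degree is thus $d_u$, and
$\kappa(G_n)=2q\,\kappa(\Gamma_n)\le K$.

The number of edges between two given vertex sets is a sum of $\binom n2$
independent bounded variables. By Hoeffding's inequality and a union bound
over the $4^{2qn}$ pairs of sets, we can fix the $\pi_{uv}$ so that $G_n$ is
within $O(n^{-1/2})$ in cut-norm of the weighted graph
$(k_{uv}+stF_{uv}/2)/q$. Since $\|F\|=O(\sqrt n)$, the term containing $F$ has
cut-norm $O(n^{-1/2})$. Hence $G_n\to W$.

Define an isometry $J:\R^X\to\R^{V(G_n)}$ by
$(J\phi)(u,s,a):=s\phi(u)/\sqrt{2q}$ for $u\in X$, and zero otherwise. The
neighbor count above gives $L_{G_n}J=J(D-F)$. Therefore, for any eigenbasis
$(\psi_j)$ of $G_n$, the $2qn\le Kn'$ vectors $\phi_j:=J^T\psi_j$ satisfy the
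hypotheses of Proposition \ref{Psigned}. Since $\|\phi_j\|\le1$, there is
$c'>0$ such that for at least $c'N_n$ indices $j$, the entries of $\phi_j$
with $\phi_j(u)^2\le C_K/\log n'$ have total mass at least $c'$.

Fix such a $j$. The mass of $\psi_j$ on the fiber $\{(u,\cdot,\cdot)\}$ is at
least $\phi_j(u)^2$. A set $S$ of at most $c'\log n'/(2C_K)$ vertices meets at
most that many fibers, so $\psi_j$ has mass at least $c'/2$ outside $S$. This
proves the theorem for a small enough $c$.
\end{proof}

\section{Graphs sampled from a smooth graphon}\label{Ssample}

Throughout this section we assume that
\begin{equation}\label{Ehyp}
W\in C^1([0,1]^2),\qquad0<W<1\ \text{ on }[0,1]^2,\qquad
d_W'>0\ \text{ on }[0,1].
\end{equation}
Write $W_x:=W(x,\cdot)$. For $\im z>0$ define
\begin{equation}\label{ESigma}
\Sigma(x,z):=\int_0^1W_x(y)\,\big((L_W-z)^{-1}W_x\big)(y)\,dy
+\int_0^1\frac{W_x(y)(1-W_x(y))}{d_W(y)-z}\,dy .
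\end{equation}
Lemma \ref{Lboundary} below shows that the boundary value
$\Sigma(x):=\Sigma(x,d_W(x)+i0)$ exists and is finite for a.e.\ $x$. The first
term of \eqref{ESigma} has nonnegative imaginary part, so
$\im\Sigma(x)\ge\pi W(x,x)(1-W(x,x))/d_W'(x)>0$.

\begin{utheorem}\label{TC}
Assume \eqref{Ehyp}, and let $(\psi_j)$ be any eigenbasis of
$\mathbb G(n,W)$.
\begin{enumerate}
\item For every $\epsilon>0$,
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\
\E\,\frac1n\#\{j:\ell_\epsilon(\psi_j)>m\}=0.
\]
\item For every $\varphi\in C([0,1])$ and $0\le t\le2\pi$,
\[
\lim_{n\to\infty}\E\,\frac1n\sum_{j,v}\psi_j(v)^2\,\varphi(\lambda_j/n)\,
e^{-it(\lambda_j-d_v)}=\int_0^1\varphi(d_W(x))\,e^{it\Sigma(x)}\,dx .
\]
\end{enumerate}
\end{utheorem}

The factor $e^{it\Sigma(x)}$ is the Fourier transform of the Cauchy law with
center $-\re\Sigma(x)$ and scale $\im\Sigma(x)$. We make no claim for
$t>2\pi$. At $t=2\pi$ the degrees drop out of the formula, being integers.

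\begin{cor}\label{Cmod}
Under \eqref{Ehyp},
\[
\lim_{n\to\infty}\E\,\frac1n\sum_j\varphi(\lambda_j/n)\,e^{-2\pi i\lambda_j}
=\int_0^1\varphi(d_W(x))\,e^{2\pi i\Sigma(x)}\,dx .
\]
\end{cor}

Since $e^{2\pi i\Sigma}\ne0$ a.e.\ and $d_W$ is injective, every open
subinterval of $d_W([0,1])$ supports some $\varphi\ge0$ for which this limit
is nonzero. So in every part of the essential spectrum there is a weighted
window in which the eigenvalues are not equidistributed modulo $1$.

To control all the functions $W_x$ at once, let
$\mathcal H:=\R\oplus H^1([0,1])$ and $\phi(y):=(1,W(\cdot,y))\in\mathcal H$.
Let $\rho_*:=(1,0)$, and let $\rho_x\in\mathcal H$ represent evaluation of the
second component at $x$. Then $\phi(y)$ and $\rho_x$ are uniformly bounded,
and
\begin{equation}\label{Erho}
\langle\rho_*,\phi(y)\rangle=1,\qquad
\langle\rho_x,\phi(y)\rangle=W(x,y),\qquad
\|\rho_x-\rho_{x'}\|\le|x-x'|^{1/2}.
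\end{equation}

\begin{lemma}\label{Lboundary}
For a.e.\ $s\in\R$, the limit $\Sigma(x,s+i0)$ exists for all $x$ and is
continuous in $x$.
\end{lemma}

\begin{proof}
The functions $\int\phi\otimes(L_W-z)^{-1}\phi$ and
$\int\phi\otimes\phi/(d_W-z)$ are Cauchy transforms of
$\mathcal H\otimes\mathcal H$-valued measures. The values of these measures
are positive operators, so their total variations are at most their total
trace $\int\|\phi\|^2$. The two terms of \eqref{ESigma} are the pairings of
these functions with $\rho_x\otimes\rho_x$ and
$\rho_x\otimes(\rho_*-\rho_x)$. Now apply Lemma \ref{Lcauchy}(1).
\end{proof}

\subsection{Separating the degree of a vertex from its neighborhood}

It is convenient to sample $n+1$ vertices $0,1,\dots,n$, with labels
$x,x_1,\dots,x_n$. Let $L_0$ be the Laplacian of the graph induced on
$\{1,\dots,n\}$. Let $a\in\{0,1\}^n$ indicate the neighbors of $0$, and let
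$k:=\sum_va_v$. For $b\in\{0,1\}^n$, set
\[
H(b,s):=\begin{pmatrix}0&-b^T\\-b&L_0+\diag(b)-s\end{pmatrix},\qquad
\Sigma_b(z):=b^T(L_0+\diag(b)-z)^{-1}b .
\]
For real $s$, let $\nu_{b,s}$ be the spectral measure of $H(b,s)$ at $e_0$.
Since $H(a,k)=L_G-k$, exchangeability gives $\E\nu_G=\E\nu_{a,k}$. By the
Schur complement formula,
\begin{equation}\label{Eschur}
\int\frac{\nu_{b,s}(dr)}{r-i\eta}=\frac{-1}{i\eta+\Sigma_b(s+i\eta)},
\qquad\eta>0.
\end{equation}
The difficulty is that in $\Sigma_a(k+i\eta)$ both the matrix and the spectral
parameter depend on $a$. As in \cite{HL}, we compare the matrix with $L_0$. To
deal with the spectral parameter, we generate $a$ in two stages.

Fix $\delta\in(0,\frac12)$, and partition $[0,1]$ into finitely many intervals
of length at most $c\delta$, where $c>0$ depends only on $W$. Let $I$ be the
interval containing $x$, and $x_I$ its left endpoint. Given the labels, draw
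independent $b_v\sim\mathrm{Bernoulli}(W(x_I,x_v))$. Let $Z$ be an independent
random set containing each index independently with probability $\delta$. Put
$a_v:=b_v$ for $v\notin Z$. For $v\in Z$, draw $a_v$ afresh with success
probability
\[
p_v(x):=W(x_I,x_v)+\delta^{-1}\big(W(x,x_v)-W(x_I,x_v)\big).
\]
For small $c$, these numbers are bounded away from $0$ and $1$. The vector
$a$ then has the correct law. Let $\mathcal F$ be generated by
$I,x_1,\dots,x_n,L_0,b,Z$, and note that $x$ is uniform on $I$ given
$\mathcal F$.

\begin{lemma}\label{Ltv}
Let $k':=\lfloor n\,d_W(x)\rfloor$. For fixed $\delta$, the total variation
distance between the conditional laws of $k$ and $k'$ given $\mathcal F$ tends
to $0$ in probability.
\end{lemma}

\begin{proof}
Given $\mathcal F$ and $x$, the variable $k$ has mean $n\mu_n(x)$ and variance
$n\sigma_n^2(x)$, where
\[
\mu_n:=\frac1n\sum_{v\notin Z}b_v+\frac1n\sum_{v\in Z}p_v,\qquad
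\sigma_n^2:=\frac1n\sum_{v\in Z}p_v(1-p_v).
\]
By the law of large numbers in $C^1(\bar I)$, we have $\mu_n\to d_W$, and
$\sigma_n^2$ converges to a strictly positive function. By (P3) we may replace
$k$ by $\lfloor n(\mu_n(x)+\gamma\sigma_n(x)/\sqrt n)\rfloor$, with $\gamma$
an independent standard normal. For each value of $\gamma$, the function
$\mu_n+\gamma\sigma_n/\sqrt n$ tends to $d_W$ in $C^1(\bar I)$. As $d_W'>0$,
the corresponding images of the uniform law on $I$ converge in total
variation.
\end{proof}

For random variables $X$ depending on $n$, $\delta$, and $\eta\ge1$, we write
$X=O_P(\theta)$ if
\[
\lim_{M\to\infty}\ \sup_{\delta,\eta}\ \limsup_{n\to\infty}\
\bp(|X|>M\theta)=0.
\]

\begin{lemma}\label{Lself}
We have $\Sigma_b(k+i\eta)=O_P(1)$ and
$\Sigma_a(k+i\eta)-\Sigma_b(k+i\eta)=O_P(\delta^{1/4})$.
\end{lemma}

\begin{proof}
For $l\in\Z$, let $\Rs(l):=(L_0-l-i\eta)^{-1}$. Since $\eta\ge1$,
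\begin{equation}\label{Eward}
\|\Rs(l)\xi\|^2=\eta^{-1}\im\big(\xi^T\Rs(l)\xi\big)\le|\xi^T\Rs(l)\xi|
\qquad\forall\xi\in\R^n.
\end{equation}
Given $M\ge1$, call $l$ \emph{regular} if both tensors
\[
\sum_{u,v}\Rs(l)_{uv}\,\phi(x_u)\otimes\phi(x_v),\qquad
\sum_v\Rs(l)_{vv}\,\phi(x_v)\otimes\phi(x_v)
\]
have norm at most $M$. They are values of Cauchy transforms of measures of
total variation at most $\sum_v\|\phi(x_v)\|^2\le Cn$. By Lemma
\ref{Lcauchy}(2), at most $Cn/M$ integers are not regular. This set is
independent of $x$, and $k'$ has point probabilities $O(1/n)$. By Lemma
\ref{Ltv}, $k$ is therefore regular with probability at least $1-C/M-o(1)$.

Let $f:=a-b$, $\theta_b:=1$, and $\theta_f:=\sqrt\delta$. We claim that
\begin{equation}\label{Eforms}
\alpha^T\Rs(k)\beta=O_P(\theta_\alpha)\qquad\text{for }
(\alpha,\beta)=(b,b),\ (f,b),\ (f,f).
\end{equation}
Condition on $L_0$ and all the labels, including $x$. The pairs $(b_v,f_v)$
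are then independent. Denote conditional means by bars and centered variables
by tildes. We have $\bar b_v=W(x_I,x_v)$, $\bar f_v=W(x,x_v)-\bar b_v$,
$\E f_v^2\le\delta$, and
\begin{gather*}
\Var b_v=\bar b_v(1-\bar b_v),\qquad\Cov(f_v,b_v)=-\delta\Var b_v,\\
\Var f_v=2\delta\Var b_v+\bar f_v(1-2\bar b_v-\bar f_v).
\end{gather*}
For regular $l$, it follows from \eqref{Erho} and \eqref{Eward} that
\[
|\E\,\alpha^T\Rs(l)\beta|\le CM\theta_\alpha,\quad
\|\Rs(l)\bar b\|^2\le CM,\quad\|\Rs(l)\bar f\|^2\le CM\delta,\quad
\sum_{u,v}|\Rs(l)_{uv}|^2\le M.
\]
The centered part of $\alpha^T\Rs(l)\beta$ is
\[
\tilde\alpha^T\Rs(l)\bar\beta+\bar\alpha^T\Rs(l)\tilde\beta
+\sum_{u,v}\Rs(l)_{uv}\big(\tilde\alpha_u\tilde\beta_v
-\E\,\tilde\alpha_u\tilde\beta_v\big).
\]
Divide the indices into three nearly equal groups, and split $\tilde\alpha$
and $\tilde\beta$ accordingly. This writes the centered part as a sum of $15$
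terms $Y(l)$, each depending on the variables of at most two groups. Two
summands of the double sum are uncorrelated unless they have the same
unordered pair $\{u,v\}$, and each
$\tilde\alpha_u\tilde\beta_v$ has second moment at most $C\theta_\alpha^2$.
Hence the preceding bounds give $\E|Y(l)|^2\le CM\theta_\alpha^2$.

Given the variables of two groups, (P2) applied to the third bounds the
probability that $k=l$ by $C/\sqrt n$. Summing over $l$, we get
\[
\E\big[\,|Y(k)|^2;\ k\text{ regular},\ |k-\bar k|\le M\sqrt n\,\big]
\le CM^2\theta_\alpha^2 .
\]
Since $\bp(|k-\bar k|>M\sqrt n)\le M^{-2}$, this proves \eqref{Eforms}.

Write $\Rs:=\Rs(k)$. By \eqref{Eward} and \eqref{Eforms}, $\|\Rs b\|=O_P(1)$
and $\|\Rs f\|=O_P(\delta^{1/4})$. Let
$\Rs_b:=(L_0+\diag(b)-k-i\eta)^{-1}$, and define $\Rs_a$ likewise. These
matrices are symmetric, with norm at most $1$. The identity
$\Rs_b=\Rs-\Rs_b\diag(b)\Rs$ gives
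\[
\|\Rs_b\xi\|\le2\|\Rs\xi\|,\qquad
|\xi^T(\Rs_b-\Rs)\zeta|\le2\|\Rs\xi\|\,\|\Rs\zeta\|,
\]
and the same holds for $\Rs_a$. In particular
$\Sigma_b(k+i\eta)=b^T\Rs_bb=O_P(1)$. Next,
\[
\Sigma_a(k+i\eta)-\Sigma_b(k+i\eta)
=f^T\Rs_b(2b+f)-(\Rs_aa)^T\diag(f)\,\Rs_ba .
\]
The first term is $O_P(\delta^{1/4})$. As $f$ is supported on $Z$, the second
has modulus at most $2\|\Rs a\|\,(\|{\bf 1}_Z\Rs_bb\|+2\|\Rs f\|)$. It remains
to see that $\|{\bf 1}_Z\Rs_bb\|^2\le O_P(\delta)\,\|\Rs_bb\|^2$. By Lemma
\ref{Ltv}, we may replace $k$ by $k'$ in this assertion. Then $Z$ is
independent of $\Rs_bb$, and the assertion is Markov's inequality.
\end{proof}

\subsection{Averaging over the degree}

We can now treat the degree as an independent parameter. Averaging over a
\emph{continuous} parameter moves it into the upper half-plane. This is the
usual source of Cauchy laws in spectral problems; see \cite{AW}. The next
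lemma shows that below frequency $2\pi$, averaging over the integers has the
same effect.

\begin{lemma}\label{Laverage}
Fix $\delta$, an interval $I$ of the partition, and $0\le t<2\pi$. Let
\[
u_n(s):=\E\big[\,e_0^Te^{-itH(b,s)}e_0\bigm|x\in I\,\big].
\]
Then for every $h\in L^1(\R)$,
\[
\int h(s)\,u_n(\lfloor ns\rfloor)\,ds\to\int h(s)\,e^{it\Sigma(x_I,s+i0)}\,ds .
\]
\end{lemma}

\begin{proof}
Write $H(b,s)=H(b,0)-sQ$, where $Q$ is the projection onto $e_0^\perp$. For
$\im s\ge0$, the matrices $e^{-it'H(b,s)}$ with $t'\ge0$ are contractions.
Thus $u_n$ is entire and bounded by $1$ on the closed upper half-plane.

Fix $z$ with $\im z>0$. Let $w:=(L_0+\diag(b)-nz)^{-1}b$, so that
$\|w\|=O(n^{-1/2})$ and $\Sigma_b(nz)=b^Tw=O(1)$. The vector $\xi:=(1,w)$
satisfies $H(b,nz)\xi=-\Sigma_b(nz)e_0=-\Sigma_b(nz)\xi+O(n^{-1/2})$. By
Duhamel's formula,
\[
e_0^Te^{-itH(b,nz)}e_0=e^{it\Sigma_b(nz)}+O(n^{-1/2}).
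\]

We next check that $\Sigma_b(nz)\to\Sigma(x_I,z)$ in probability. By
Hoeffding's inequality and (P1), the matrix $(L_0+\diag(b))/n$ differs by
$o(1)$ in norm, in probability, from
\[
\bar L:=\diag(d_W(x_v))-\big(W(x_u,x_v)/n\big)_{u,v}.
\]
Expand the moment $\frac1nb^T\bar L^pb$ into words in these two matrices.
Each word is a $V$-statistic of the i.i.d.\ pairs $(x_v,b_v)$ with a bounded
kernel. If it contains the second matrix, it converges to the corresponding
term of $\int W_{x_I}L_W^pW_{x_I}$. The remaining word is
$\frac1n\sum_vb_vd_W(x_v)^p$, which converges to
$\int W_{x_I}^2d_W^p+\int W_{x_I}(1-W_{x_I})d_W^p$. As $\|\bar L\|\le2$,
convergence of all moments gives the claim.

Thus $u_n(nz)\to e^{it\Sigma(x_I,z)}$ whenever $\im z>0$. Bounded analytic
functions are Poisson integrals of their boundary values, and the Poisson
kernels span a dense subspace of $L^1(\R)$. This proves the lemma with
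$u_n(ns)$ in place of $u_n(\lfloor ns\rfloor)$.

To compare the two, we may assume by density that $h$ is a Schwartz function
with compactly supported Fourier transform. Then
\[
\int h(s)\,u_n(\lfloor ns\rfloor)\,ds=\frac1n\sum_{l\in\Z}h(l/n)\,u_n(l)+o(1).
\]
If $\theta\in[0,t]$ and $p\in\Z\setminus\{0\}$, then
$|\theta+2\pi p|\ge2\pi-t>0$. So for large $n$, Poisson summation gives
\[
\frac1n\sum_{l\in\Z}h(l/n)\,e^{i\theta l}=\int h(s)\,e^{i\theta ns}\,ds
\qquad\forall\theta\in[0,t].
\]
By the Lie product formula, $e_0^Te^{-itH(b,s)}e_0$ is the limit as
$N\to\infty$ of
\[
e_0^T\big(e^{-itH(b,0)/N}e^{itsQ/N}\big)^Ne_0 .
\]
These functions are bounded by $1$ on $\R$, and they are linear combinations
of $e^{i\theta s}$ with $\theta\in[0,t]$. By dominated convergence,
$\frac1n\sum_lh(l/n)u_n(l)=\int h(s)u_n(ns)\,ds$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{TC}]
Since $\im\Sigma_b\ge0$, Equation \eqref{Eschur} implies
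\[
\nu_{b,s}(|r|>\eta)\le2\re\int\frac{r\,\nu_{b,s}(dr)}{r-i\eta}
\le\frac{2\,|\Sigma_b(s+i\eta)|}{\eta}.
\]
Hence, by Lemma \ref{Lself},
\begin{equation}\label{Etight}
\lim_{\eta\to\infty}\sup_\delta\limsup_{n\to\infty}\
\E\big[\nu_{a,k}(|r|>\eta)+\nu_{b,k}(|r|>\eta)\big]=0 .
\end{equation}
In particular, the measures $\E\nu_G$ are tight. Part (1) now follows from
Lemmas \ref{Lkappa} and \ref{Lsupport}, with $R=\sqrt m$.

For (2), tightness makes the expectations on the left equicontinuous in $t$,
so we may assume $t<2\pi$. It also lets us replace $\varphi(\lambda_j/n)$ by
$\varphi(d_v/n)$. Writing $\hat\nu(t):=\int e^{-itr}\nu(dr)$, we must
therefore find the limit of $\E[\varphi(k/n)\,\hat\nu_{a,k}(t)]$.

By \eqref{Eschur}, for $\eta\ge1$ the integrals of $(r\pm i\eta)^{-1}$ against
$\nu_{a,k}$ and $\nu_{b,k}$ differ by at most
$\min(2,|\Sigma_a(k+i\eta)-\Sigma_b(k+i\eta)|)$. These functions span a dense
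subspace of $C_0(\R)$, since a measure annihilating them has vanishing Cauchy
transform in both half-planes. By Lemma \ref{Lself} and \eqref{Etight},
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\
\E\,|\hat\nu_{a,k}(t)-\hat\nu_{b,k}(t)|=0.
\]
For fixed $\delta$, Lemma \ref{Ltv} allows us to replace $k$ by $k'$ in
$\E[\varphi(k/n)\hat\nu_{b,k}(t)]$. Given $I$, the pair $(L_0,b)$ is
independent of $x$. Applying Lemma \ref{Laverage} on each interval, after the
substitution $s=d_W(x)$, we obtain
\[
\E\big[\varphi(k/n)\,\hat\nu_{b,k}(t)\big]\to
\sum_I\int_I\varphi(d_W(x))\,e^{it\Sigma(x_I,\,d_W(x)+i0)}\,dx .
\]
As $\delta\to0$, the right side tends to
$\int_0^1\varphi(d_W(x))e^{it\Sigma(x)}\,dx$, by Lemma \ref{Lboundary} and
bounded convergence.
\end{proof}

\appendix

\section{Cauchy transforms of Hilbert space-valued measures}\label{Acauchy}

Let $\mu$ be a real measure on $\R$ with finite total variation $\|\mu\|$, and
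let $\Phi(z):=\int(r-z)^{-1}\mu(dr)$. It is classical that $\Phi(s+i0)$ exists
for a.e.\ $s$, and that
\begin{equation}\label{Eweak}
\Big|\Big\{s\in\R:\sup_{\eta>0}|\Phi(s+i\eta)|>M\Big\}\Big|
\le\frac{C\|\mu\|}{M}
\end{equation}
with an absolute constant $C$; see \cite[Chapters I and III]{Gar}. The
extension to Hilbert spaces is also well known. We derive the form used above.

\begin{lemma}\label{Lcauchy}
Let $\mu$ be a measure of finite total variation with values in a separable
real Hilbert space, and let $\Phi$ be its Cauchy transform.
\begin{enumerate}
\item The limit $\Phi(s+i0)$ exists in norm for a.e.\ $s\in\R$.
\item For $\eta\ge1$ and $M>0$, at most $C\|\mu\|/M$ integers $l$ satisfy
$\|\Phi(l+i\eta)\|>M$, where $C$ is an absolute constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that the space is finite-dimensional, and let $\gamma$ be a
standard Gaussian vector in it. The scalar measure $\langle\gamma,\mu\rangle$
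has expected total variation at most $\|\mu\|$. If $\|\Phi(s+i\eta)\|>M$, then
$|\langle\gamma,\Phi(s+i\eta)\rangle|>M/2$ with probability at least $1/3$.
Averaging \eqref{Eweak} over $\gamma$ proves it for $\mu$, with a constant
independent of the dimension.

In general, take finite-rank orthogonal projections $\Pi_p$ increasing to the
identity. Monotone convergence gives \eqref{Eweak} for $\mu$. Since
$\|\mu-\Pi_p\mu\|\to0$, and each $\Pi_p\Phi$ has boundary values a.e., applying
\eqref{Eweak} to $\mu-\Pi_p\mu$ proves (1). For $s\in[l,l+1]$ and $\eta\ge1$,
\[
\|\Phi(l+i\eta)-\Phi(s+i\eta)\|\le C\int\frac{|\mu|(dr)}{1+(r-s)^2}.
\]
The integral of the right side over $s\in\R$ is $O(\|\mu\|)$. Hence (2)
follows from \eqref{Eweak} and Markov's inequality.
\end{proof}

\end{document}
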